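# Data-dependent PAC-Bayes priors via Wasserstein stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A PAC-Bayes prior may be fitted to the training sample if it is chosen with differential privacy (Dziugaite and Roy, 2018). Privacy allows one example to reweight the prior, but not to move its support. We prove a PAC-Bayes bound for priors that one example may both reweight by a factor $e^\epsilon$ and move by a Euclidean Wasserstein distance $\gamma$. For bounded Lipschitz losses, every posterior has generalization error $O(\sqrt{K/m}+\epsilon+\gamma K\ln^2m)$, where $K$ is the usual KL and confidence term. The bound is dimension-free. Up to constants and a logarithm, it contains both the generalization guarantee of pure differential privacy and the Feldman–Vondrák guarantee for stable weights. It needs neither a private reference mechanism nor a random seed shared across data sets. Euclidean geometry is essential: in every $\ell_q$ norm with $q\neq2$, the bound fails by a polynomial factor.

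## 1 Introduction

A PAC-Bayes bound charges a posterior $Q$ for its Kullback–Leibler (KL) divergence from a prior. The charge is small only if the prior anticipates what the learning algorithm will do, so one would like to fit the prior to the training sample. Dziugaite and Roy (2018) proposed that this should be harmless whenever the prior is insensitive to each single example. They proved it for one notion of insensitivity.

**Theorem 1.1** (Dziugaite and Roy, 2018, Thm. 4.2). *Let the loss take values in $[0,1]$, and let the prior $\mathscr P(S)$ be chosen by an $\epsilon$-differentially private mechanism from $S\sim\mathcal D^m$. With probability at least $1-\delta$, every $Q$ satisfies*
$$\mathrm{kl}\big(\hat L_S(Q)\,\|\,L_{\mathcal D}(Q)\big)\le\frac{\mathrm{KL}(Q\|\mathscr P(S))+\ln\frac{4\sqrt m}{\delta}}m+\frac{\epsilon^2}2+\epsilon\sqrt{\frac{\ln(4/\delta)}{2m}}.$$

Here $\hat L_S$ is the empirical risk, $L_{\mathcal D}$ is the risk, and kl is the divergence between Bernoulli distributions.

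Analyses of optimizers and samplers often give a different guarantee: replacing one example moves the law of the output by a small Wasserstein distance $\gamma$. Such an output need not be private at all. Dziugaite and Roy also treat Gaussian priors whose means are Wasserstein-close to private means. That argument still needs a private mechanism to exist, and its penalty grows as the prior variance shrinks. We ask what Wasserstein stability gives by itself.

One might expect the theory of uniform stability to answer this. Feldman and Vondrák (2019) showed that a $\gamma$-stable algorithm has generalization error $\tilde O(\gamma+m^{-1/2})$ with high probability. Applied to the loss averaged over the prior, their theorem controls the prior's average error, but says nothing about other posteriors. Applied to a single draw, it requires one random seed that couples the outputs on all data sets at once. A Wasserstein bound supplies a separate coupling for each pair of neighboring data sets, and these couplings need not be consistent.

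We show that the inconsistency has a real cost. In a general norm, the error of a Wasserstein-stable algorithm can be of order $\sqrt\gamma$ (Theorem 6.2). At $\gamma=m^{-1/2}$, the rate falls from $m^{-1/2}$ to $m^{-1/4}$.

Our main result is that in the Euclidean norm this cost is at most logarithmic (Theorem 4.1). The resulting PAC-Bayes bound is linear in both the privacy parameter $\epsilon$ and the displacement $\gamma$. If only an average 2-Wasserstein bound is available, the same rate holds in mean square (Theorem 4.2). Both results rest on a Poincaré-type inequality for coordinate flips that need not commute (Theorem 5.1).

## 2 Other Related Work

Dwork et al. (2015) and Bassily et al. (2016) showed that privacy implies generalization. Rivasplata et al. (2020) and Lampert et al. (2026) extend the use of private priors. These results restrict how probabilities change and do not exploit the size of a displacement.

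Uniform stability is due to Bousquet and Elisseeff (2002). Feldman and Vondrák (2018) obtained a second-moment bound $O(\gamma^2+1/m)$ and a tail bound $O(\sqrt{(\gamma+1/m)\ln(1/\delta)})$. Feldman and Vondrák (2019) and Bousquet et al. (2020) made the tail bound nearly linear in $\gamma$. With a shared seed, the last result has one logarithm fewer than ours and needs no Euclidean structure.

Rivasplata et al. (2018) use stable weights to analyze Gaussian priors centered at the expected output. Foster et al. (2019) study stable hypothesis sets, and Awasthi et al. (2020) study sample-dependent priors. The stability bounds of Foster et al. contain $\gamma\sqrt m$, $\sqrt\gamma$, or the diameter of the hypothesis set. Wasserstein stability of noisy gradient methods has been used to bound the *expected* generalization error (Raginsky et al., 2017; Farghly and Rebeschini, 2021; Zhu et al., 2023). We know of no earlier dimension-free deviation bound that is nearly linear in $\gamma$ and assumes only pairwise couplings.

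Several ingredients are borrowed:

- Our definition of stability is a relative of the shifted divergences of Feldman et al. (2018).
- Tilting by the generalization error follows Bassily et al. (2016) and Feldman and Vondrák (2018). Working scale by scale follows Feldman and Vondrák (2019).
- The resolvent estimate in Appendix A comes from fluctuation theory for Markov processes (Komorowski et al., 2012). Probing Hilbert geometry with Markov chains goes back to Ball (1992).
- We use the smoothing of Lasry and Lions (1986), the extension of Maharam (1964), and the graph covers of Arzhantseva et al. (2012).

## 3 Preliminaries

Weights lie in a separable real Hilbert space $H$, such as Euclidean $\mathbb R^p$. The loss $\ell:H\times Z\to[0,1]$ is measurable and 1-Lipschitz in the weights. For an $L$-Lipschitz loss, replace $\gamma$ by $L\gamma$ throughout.

Given $S=(z_1,\dots,z_m)\sim\mathcal D^m$ with $m\ge2$, write
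$$L_{\mathcal D}(w)=\mathbb E_{z\sim\mathcal D}\,\ell(w,z),\qquad \hat L_S(w)=\frac1m\sum_i\ell(w,z_i),\qquad g_S=L_{\mathcal D}-\hat L_S.$$
We write $Q[f]=\int f\,dQ$, and define the risks of $Q$ by averaging. Throughout, $\Lambda=\ln(em)$, and $\operatorname{avg}$ denotes a uniform average over indices in $\{1,\dots,m\}$.

### 3.1 Wasserstein stability

Let $P_S$ be the law of the output of a randomized algorithm on input $S$.

**Definition 3.1.** The algorithm is *$(\epsilon,\gamma)$-stable* if, whenever $S$ and $S'$ differ in at most one example, there is a measure $\Gamma$ concentrated on $\{(w,w'):\|w-w'\|\le\gamma\}$ whose marginals satisfy
$$e^{-\epsilon}P_S\le\Gamma_1\le P_S,\qquad e^{-\epsilon}P_{S'}\le\Gamma_2\le P_{S'}.$$
A possibly random prior $\mathscr P(S)$ is $(\epsilon,\gamma)$-stable if the algorithm that generates $\mathscr P(S)$ and outputs one draw from it is.

For $\gamma=0$, this is $\epsilon$-differential privacy of the draw: place $P_S\wedge P_{S'}$ on the diagonal. For $\epsilon=0$, it says that the $\infty$-Wasserstein distance between $P_S$ and $P_{S'}$ is at most $\gamma$. Two further examples follow directly from the definition.

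- An output that can be coupled to lie within distance $c$ of an $\epsilon$-private output is $(\epsilon,2c)$-stable. So is a Gaussian prior centered at it, for any fixed covariance.
- Suppose trained weights are $\gamma$-stable only after alignment by a compact group of isometries, such as permutations of hidden units. The uniform prior on their orbit is $(0,\gamma)$-stable. The alignment may depend on the pair $S,S'$.

## 4 PAC-Bayes bounds

### 4.1 Data-dependent priors

**Theorem 4.1** (PAC-Bayes with stable data-dependent priors). *There is a universal constant $C$ such that the following holds. Let $\mathscr P$ be $(\epsilon,\gamma)$-stable, let $S\sim\mathcal D^m$, and let $\delta\in(0,1)$. Put $K(Q)=\mathrm{KL}(Q\|\mathscr P(S))+\ln(e/\delta)$. With probability at least $1-\delta$, every posterior $Q$ satisfies*
$$\big|L_{\mathcal D}(Q)-\hat L_S(Q)\big|\le Q\big[|g_S|\big]\le C\left(\sqrt{\frac{K(Q)}m}+\epsilon+\gamma\Lambda^2K(Q)\right).$$

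The proof is in Appendix B. We have not optimized the constant.

At $\gamma=0$, we recover, for Lipschitz losses and up to constants, the bound that Pinsker's inequality extracts from Theorem 1.1. At $\epsilon=0$, with a point-mass prior, we recover the Feldman–Vondrák rate for stable weights. In general, the stability term is no larger than the classical term $\sqrt{K/m}$ as long as $\gamma\Lambda^2\le1/\sqrt{mK}$.

The linear dependence on $K$ in that term is necessary up to logarithms. Appendix C.3 gives an elementary example.

### 4.2 Stability in 2-Wasserstein distance

Let $S^{(i)}$ be $S$ with its $i$-th example resampled.

**Theorem 4.2.** *Suppose each $P_S$ has a finite second moment and $\operatorname{avg}_i\mathbb E\,\mathcal W_2^2(P_S,P_{S^{(i)}})\le\gamma^2$. Then a draw $w\sim P_S$ satisfies*
$$\mathbb E\,g_S(w)^2\le612\,\gamma^2\Lambda^2+\frac6m.$$

Thus a 2-Wasserstein stability estimate controls the error of the actual output at almost the same rate as its mean. For example, suppose that Gibbs posteriors $P_S$ on $\mathbb R^p$ at inverse temperature $\tau$ satisfy a log-Sobolev inequality $\mathrm{KL}(\cdot\|P_S)\le\frac c2I(\cdot\|P_S)$, where $I$ is relative Fisher information. The transportation argument of Raginsky et al. (2017) gives $\gamma\le2c\tau/m$. A single draw then has root-mean-square error $O(c\tau\Lambda/m+m^{-1/2})$, without convexity.

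## 5 Couplings that do not commute

After symmetrization, a data set is described by signs $\sigma\in\{\pm1\}^m$. The generalization error takes the form $\operatorname{avg}_j\sigma_jx_j(w)$, with each $x_j$ Lipschitz. The couplings define Markov kernels $T_i$ that flip $\sigma_i$ and move $w$ slightly. With a shared seed these kernels commute. Without one, flipping $i,j,i,j$ restores the data but need not restore the weights.

Let $(\Omega,\nu)$ be a $\sigma$-finite measure space with measurable functions $\sigma_1,\dots,\sigma_m:\Omega\to\{\pm1\}$. Let $T_i$ be a $\nu$-reversible Markov kernel that flips $\sigma_i$ and preserves the other signs. For any Markov kernel $A$ preserving $\nu$, define
$$\mathcal E_A(f)=\langle f,(I-A)f\rangle=\frac12\iint|f(\omega)-f(\omega')|^2A(\omega,d\omega')\,\nu(d\omega),\qquad\mathcal E_0=\operatorname{avg}_i\mathcal E_{T_i}.$$
Inner products and $\|\cdot\|_2$ refer to real $L^2(\nu)$.

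**Theorem 5.1.** *There are $\nu$-reversible Markov kernels $M_1,\dots,M_m$ such that, for all $f_1,\dots,f_m,\phi\in L^2(\nu)$,*
$$\|\operatorname{avg}_j\sigma_jf_j\|_2^2\le18\operatorname{avg}_j\mathcal E_{M_j}(f_j)+\frac6m\operatorname{avg}_j\|f_j\|_2^2,\tag{5.1}$$
$$\operatorname{avg}_j\mathcal E_{M_j}(\phi)\le17\Lambda^2\,\mathcal E_0(\phi).\tag{5.2}$$

The proof, in Appendix A, is a bootstrap. The left side of (5.1) measures the drift produced by circling the squares $(i,j)$ of the cube. Any kernels satisfying (5.1) can be used to damp that drift. The damped walks give new kernels satisfying (5.1), and their constant in (5.2) is at most $4\Lambda$ times the square root of the old one.

**Corollary 5.2.** *Let $f_1,\dots,f_m,\Phi$ be square-integrable maps into separable Hilbert spaces. Suppose $\|f_j(\omega)-f_j(\omega')\|\le\|\Phi(\omega)-\Phi(\omega')\|$ for all $j,\omega,\omega'$. Then*
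$$\|\operatorname{avg}_j\sigma_jf_j\|_2^2\le306\,\Lambda^2\mathcal E_0(\Phi)+\frac6m\operatorname{avg}_j\|f_j\|_2^2.$$

To see this, sum (5.1) and (5.2) over orthonormal coordinates and use $\mathcal E_{M_j}(f_j)\le\mathcal E_{M_j}(\Phi)$.

The scalar case gives Theorem 4.2. For Theorem 4.1 we smooth the loss, tilt by its generalization error, and apply the vector case to its *gradients*. The stability of the tilted law and the generalization error of the gradients then bound each other.

## 6 The role of Euclidean geometry

In this section, stability and the Lipschitz condition refer to an arbitrary norm on $\mathbb R^p$. A weaker bound always holds. Its proof is essentially the tilting argument of Feldman and Vondrák (2018).

**Proposition 6.1.** *For every norm, Theorem 4.1 holds with right side $C\big(\epsilon+\sqrt{(\gamma+1/m)K(Q)}\big)$. For the $\ell_q$ norm with $1\le q\le2$, it also holds as stated with $\gamma^{q/2}$ in place of $\gamma$.*

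**Theorem 6.2.** *Let $q\in[1,\infty]$, $m\ge2$ and $\gamma\in(0,1]$. In some finite dimension with the $\ell_q$ norm, there are a 1-Lipschitz loss in $[0,1]$, a distribution $\mathcal D$, and a $(0,\gamma)$-stable algorithm such that*
$$\big(\mathbb E\,g_S(w)^2\big)^{1/2}\ge\frac1{100}\begin{cases}\gamma^{q/2},&q\le2,\\ \gamma^{1/2}m^{-1/(2q)},&q>2.\end{cases}$$

See Appendix C for the proofs. At $\epsilon=0$ and $\gamma=m^{-1/2}$, the worst-case errors are as follows, up to logarithms.

| Norm | Root-mean-square generalization error |
|---|---|
| $\ell_q$, $1\le q<2$ | $m^{-q/4}$ |
| $\ell_2$ | $m^{-1/2}$ |
| $\ell_q$, $2<q<\infty$ | at least $m^{-1/4-1/(2q)}$ |
| $\ell_\infty$ | $m^{-1/4}$ |

We have not determined the exact exponent for $2<q<\infty$. The lower bound nevertheless rules out Theorem 4.1 for every $q\ne2$. With a shared seed, by contrast, the rate is $m^{-1/2}$ in every norm. Theorem 4.1 therefore cannot follow from a reduction to uniform stability that works in all norms.

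## A Proof of Theorem 5.1

A kernel $A$ preserving $\nu$ is a contraction on $L^2(\nu)$. Expanding the squares gives
$$\|(I-A)f\|_2^2\le2\mathcal E_A(f),\qquad\|(I-A^*)f\|_2^2\le2\mathcal E_A(f).\tag{A.1}$$
Call a family of reversible kernels *admissible* if it satisfies (5.1). Say that it has *cost at most $C$* if (5.2) holds with $C$ in place of $17\Lambda^2$.

**Step 1: circling a square.** Put $D_i=I-T_i$. Let $R_{ij}$ be the kernel that applies $T_j$ when $\sigma_i\sigma_j=1$, and $T_i$ otherwise. Then $R_{ii}=T_i$. For $i\ne j$, both kernels flip $\sigma_i\sigma_j$. Hence, in all cases, $R_{ij}^*=R_{ji}$, the kernel $R_{ij}$ preserves $\nu$, and
$$R_{ij}+R_{ij}^*=T_i+T_j,\qquad R_{ij}-R_{ij}^*=\sigma_i\sigma_j(T_j-T_i).$$

Let $G=\operatorname{avg}_j\sigma_jf_j$ and $Y=\operatorname{avg}_j\sigma_jD_jf_j$. Directly,
$$\operatorname{avg}_{ij}\langle f_i,\sigma_i\sigma_jT_jf_j\rangle=\langle G,G-Y\rangle.$$
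Also, $\langle f_i,\sigma_i\sigma_jT_if_j\rangle$ equals $-\langle\sigma_iT_if_i,\sigma_jf_j\rangle$ when $j\ne i$, and has the opposite sign when $j=i$. Therefore
$$\operatorname{avg}_{ij}\langle f_i,(R_{ij}-R_{ij}^*)f_j\rangle=2\langle G,G-Y\rangle-\frac2m\operatorname{avg}_i\langle f_i,T_if_i\rangle.$$
Now use $2\langle G,G-Y\rangle\ge\|G\|_2^2-\|Y\|_2^2$, and bound $\|Y\|_2^2$ by convexity and (A.1):
$$\|G\|_2^2\le\operatorname{avg}_{ij}\langle f_i,(R_{ij}-R_{ij}^*)f_j\rangle+\operatorname{avg}_j\Big[2\mathcal E_{T_j}(f_j)+\frac2m\|f_j\|_2^2\Big].\tag{A.2}$$

**Step 2: constructing an admissible family.** Take any reversible kernels $M_j$ and any $s\in[0,1]$. For $t>0$, define
$$A_{ij}=\tfrac12R_{ij}+\tfrac s4(M_i+M_j)+\tfrac{1-s}2I,\qquad\Delta_{ij}=I-A_{ij},\qquad B_{ij}^t=t(tI+\Delta_{ij})^{-1}.$$
Each $B_{ij}^t$ is a geometric mixture of powers of $A_{ij}$, so it is a Markov kernel preserving $\nu$. Exchanging $i$ and $j$ replaces each operator by its adjoint. Moreover, $R_{ij}-R_{ij}^*=2(\Delta_{ij}^*-\Delta_{ij})$.

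Drop the indices for a moment. Since $\frac d{dt}[t(I-B^t)]=(I-B^t)^2$ and $\Delta-(I-B^1)=\Delta B^1\Delta$,
$$\Delta=\frac1m(I-B^{1/m})+\int_{1/m}^1(I-B^t)^2\,dt+\Delta B^1\Delta.$$
By Cauchy–Schwarz and (A.1),
$$|\langle f,(I-B^t)^2f'\rangle|\le\mathcal E_{B^t}(f)+\mathcal E_{B^t}(f'),\qquad|\langle f,\Delta B^1\Delta f'\rangle|\le\mathcal E_A(f)+\mathcal E_A(f').$$
The term $I/m$ cancels in $\Delta^*-\Delta$, so
$$|\langle f,(\Delta^*-\Delta)f'\rangle|\le\sum_{v=f,f'}\Big[\frac{\|v\|_2^2}m+2\mathcal E_A(v)+2\int_{1/m}^1\mathcal E_{B^t}(v)\,dt\Big].$$

Insert this in (A.2). A kernel and its adjoint have the same form $\mathcal E$, so the contributions of $f_i$ and $f_j$ have the same average. We obtain (5.1) for the Markov kernels
$$N_j=\frac1{18}\Big[2T_j+8\operatorname{avg}_iA_{ij}+8\operatorname{avg}_i\int_{1/m}^1B_{ij}^t\,dt+\frac8mI\Big].$$
Thus the family $M_j'=(N_j+N_j^*)/2$ is admissible.

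**Step 3: the cost of the new family.** Fix $\phi$ and $t\in[1/m,1]$, and put $u_{ij}=(I-B_{ij}^t)\phi$. Pairing the identity $tu=\Delta(\phi-u)$ with $\phi+u$ gives
$$t\,\mathcal E_{B_{ij}^t}(\phi)=\mathcal E_{A_{ij}}(\phi)+\tfrac12\langle u_{ij},\sigma_i\sigma_j(D_j-D_i)\phi\rangle-t\|u_{ij}\|_2^2-\mathcal E_{A_{ij}}(u_{ij}).\tag{A.3}$$
The second and third terms on the right sum to at most $\frac m4(\mathcal E_{T_i}+\mathcal E_{T_j})(\phi)$. Taking $s=0$ therefore produces an admissible family of finite cost.

Now suppose that $(M_j)$ is admissible with cost at most $C$, where $C\ge36$. Take $s=6/\sqrt C$. For each fixed $i$, apply (5.1) to the family $(u_{ij})_j$:
$$\begin{aligned}\tfrac12\big|\operatorname{avg}_{ij}\langle u_{ij},\sigma_i\sigma_jD_i\phi\rangle\big|
&\le\frac s{72}\operatorname{avg}_i\|\operatorname{avg}_j\sigma_ju_{ij}\|_2^2+\frac9{2s}\operatorname{avg}_i\|D_i\phi\|_2^2\\
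&\le\operatorname{avg}_{ij}\Big[\frac s4\mathcal E_{M_j}(u_{ij})+\frac s{12m}\|u_{ij}\|_2^2\Big]+\frac9s\mathcal E_0(\phi).\end{aligned}$$
The term containing $D_j$ obeys the same bound with $M_i$ in place of $M_j$. Since $\mathcal E_{A_{ij}}\ge\frac s4(\mathcal E_{M_i}+\mathcal E_{M_j})$ and $s/(6m)\le t$, the last two terms of (A.3) absorb every term containing $u_{ij}$.

Also, $\operatorname{avg}_{ij}\mathcal E_{A_{ij}}(\phi)\le\frac12(1+sC)\mathcal E_0(\phi)$. Hence
$$t\operatorname{avg}_{ij}\mathcal E_{B_{ij}^t}(\phi)\le\Big(\frac{1+sC}2+\frac{18}s\Big)\mathcal E_0(\phi)\le7\sqrt C\,\mathcal E_0(\phi).$$
The cost of $(M_j')$ is therefore at most
$$\tfrac1{18}\big(2+56\sqrt C+56\sqrt C\ln m\big)\le4\Lambda\sqrt C.$$

**Step 4: iteration.** Start from a finite cost bound $C_0\ge16\Lambda^2$. The sequence $C_{n+1}=4\Lambda\sqrt{C_n}$ decreases to $16\Lambda^2$, which exceeds 36 because $m\ge2$. After finitely many steps it is at most $17\Lambda^2$. ∎

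## B Proofs for Section 4

### B.1 Symmetrization and proof of Theorem 4.2

Draw $2m$ independent examples $z_{j,\pm}$ and uniform signs $\sigma$. Let $P_\sigma$ be the output law on the sample $(z_{j,\sigma_j})_j$. Define
$$x_j(w)=\tfrac12\big(\ell(w,z_{j,-})-\ell(w,z_{j,+})\big),\qquad G(\sigma,w)=\operatorname{avg}_j\sigma_jx_j(w).$$
Each $x_j$ is 1-Lipschitz and bounded by $1/2$ in absolute value. Given the training sample and $w$, the mean of $2G$ is $g_S(w)$. By Jensen's inequality,
$$\mathbb E\,g_S(w)^2\le4\,\mathbb E\,G^2,\qquad\mathbb E\,e^{\lambda g_S(w)}\le\mathbb E\,e^{2\lambda G}.\tag{B.1}$$
From now on, we fix the $2m$ examples and bound conditional expectations.

For Theorem 4.2, let $\nu$ be the law of $(\sigma,w)$. On each undirected edge of the cube, choose an optimal 2-Wasserstein coupling of the two output laws. Their conditional distributions define reversible kernels $T_i$. Corollary 5.2, with $f_j=x_j$ and $\Phi=w$, gives
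$$\nu[G^2]\le306\Lambda^2\mathcal E_0(w)+\frac3{2m}.$$
The average of $\mathcal E_0(w)$ over the $2m$ examples is at most $\gamma^2/2$. Now apply (B.1). ∎

### B.2 An invariant measure, and tilting

Suppose the algorithm is $(\epsilon,\gamma)$-stable. Let $\sigma^i$ be $\sigma$ with its $i$-th sign flipped. Choose measures $\Gamma_{\sigma,i}$ for the pairs $(P_\sigma,P_{\sigma^i})$ as in Definition 3.1, with $\Gamma_{\sigma^i,i}$ the transpose of $\Gamma_{\sigma,i}$. Let $\rho_{\sigma,i}\in[1,e^\epsilon]$ be the density of $P_\sigma$ with respect to the first marginal of $\Gamma_{\sigma,i}$.

Add a coordinate $y\in(0,\infty)$, and let $\nu$ be the law of $(\sigma,w)$ times Lebesgue measure. Let $J_i$ be the image of $2^{-m}\sum_\sigma\delta_\sigma\otimes\Gamma_{\sigma,i}(dw,dw')\otimes ds$, with $s>0$, under
$$(\sigma,w,w',s)\mapsto\Big(\big(\sigma,w,s/\rho_{\sigma,i}(w)\big),\ \big(\sigma^i,w',s/\rho_{\sigma^i,i}(w')\big)\Big).$$
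This measure is symmetric, and a change of variables in $s$ shows that its marginals are $\nu$. It therefore disintegrates into a reversible kernel $T_i$. Along its transitions,
$$\|w-w'\|\le\gamma,\qquad|\ln y-\ln y'|\le\epsilon.$$
Put $h(y)=(1+y)^{-2}$. Then $h\nu$ is a probability measure with the correct $(\sigma,w)$-marginal, and $\ln h$ changes by at most $2\epsilon$ per transition.

Consider any 1-Lipschitz functions $x_j$ with $|x_j|\le r$, and the associated $G$. For $\lambda\ge0$, set
$$\psi(\lambda)=\ln\int e^{\lambda G}h\,d\nu,\qquad\chi=e^{\lambda G-\psi(\lambda)}h,\qquad\mu=\chi\nu.$$
Suppose $|\ln\chi(\omega')-\ln\chi(\omega)|\le b(\omega)\le1$ along all transitions. Symmetry of $J_i$ and the inequality $|e^v-1|\le2|v|$ for $|v|\le1$ give
$$\psi'(\lambda)=\mu[G]=\tfrac12\operatorname{avg}_i\int\sigma_i\big(\chi(\omega)x_i(w)-\chi(\omega')x_i(w')\big)\,dJ_i\le\frac\gamma2+r\,\mu[b].\tag{B.2}$$

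### B.3 One smooth scale

Call $x:H\to\mathbb R$ *$r$-regular* if it is differentiable, $|x|\le r$, $\|\nabla x\|\le1$, and $\nabla x$ is $(1/r)$-Lipschitz.

**Lemma B.1.** *If every $x_j$ is $r$-regular and $0\le\lambda\le1/(106\gamma\Lambda)$, then*
$$\psi(\lambda)\le\lambda(4r\epsilon+2\gamma)+4\lambda^2r^2/m.$$

*Proof.* It suffices to show that $\psi'(\lambda)\le4r\epsilon+2\gamma+8\lambda r^2/m$. Since $\psi'\le r$, we may assume $\epsilon\le1/4$ and $\lambda r\le m/8$.

Let $V=\operatorname{avg}_j\sigma_j\nabla x_j(w)$. Moving $w$ by at most $\gamma$ changes $G$ by at most $\gamma\|V\|+\gamma^2/r$. Flipping one sign changes it by at most $2r/m$. In (B.2) we can thus take
$$b=2\epsilon+\lambda\big(\gamma\|V\|+\gamma^2/r+2r/m\big),$$
provided $b\le1$. This holds when $\gamma\le r$. If instead $\gamma>r$, the required bound already follows from $\psi'\le r$. Write $\kappa=\mu[b^2]^{1/2}$.

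Let $\Psi$ be a feature map for the Gaussian kernel $\exp(-\|w-w'\|^2/2r^2)$. Its values are unit vectors. With $d=\|w-w'\|/r$,
$$\tfrac25\min(4,d^2)\le\|\Psi(w)-\Psi(w')\|^2\le d^2.$$
Set $f_j=\sqrt\chi\,\nabla x_j(w)$ and $\Phi=3\sqrt\chi\,\Psi(w)$. At any two states, write $a,a'$ for the values of $\sqrt\chi$. Regularity gives $\|\nabla x_j(w)-\nabla x_j(w')\|^2\le\min(4,d^2)$, so
$$\begin{aligned}\|f_j-f_j'\|^2&\le2(a-a')^2+2aa'\min(4,d^2)\\
&\le9\big[(a-a')^2+aa'\|\Psi-\Psi'\|^2\big]=\|\Phi-\Phi'\|^2.\end{aligned}$$
Along a transition of $T_i$, the bracket is at most $\chi\,(b^2+2\gamma^2/r^2)$. Hence $\mathcal E_0(\Phi)\le9(\kappa+\gamma/r)^2$, and Corollary 5.2 yields
$$\mu[\|V\|^2]^{1/2}\le53\Lambda(\kappa+\gamma/r)+3/\sqrt m.$$

Substitute this into the definition of $\kappa$. Using $53\Lambda\lambda\gamma\le1/2$ and $2\gamma/\sqrt m\le\gamma^2/r+r/m$,
$$\kappa\le2\epsilon+\frac\kappa2+\frac\gamma{2r}+\frac{5\lambda\gamma^2}{2r}+\frac{7\lambda r}{2m}.$$
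Thus $r\kappa\le4r\epsilon+\frac32\gamma+7\lambda r^2/m$. Since $\mu[b]\le\kappa$, (B.2) completes the proof. ∎

### B.4 Proof of Theorem 4.1

We may assume $\gamma\le1$. We use the following result of Lasry and Lions (1986). For every bounded 1-Lipschitz $x$ on a Hilbert space and every $r>0$, there is a differentiable 1-Lipschitz function $x^r$ such that $|x^r-x|\le r$ and $\nabla x^r$ is $(1/r)$-Lipschitz. One can take
$$x^r(w)=\sup_v\inf_{v'}\Big[x(v')+\frac{\|v'-v\|^2}{4r}-\frac{\|v-w\|^2}{2r}\Big].$$

Let $r_k=2^{-k}$, and let $n$ be the largest integer with $r_n\ge\max(\gamma,1/m)$. Then $n+1\le2\Lambda$. For the functions $x_j$ of Section B.1, define
$$x_{j,0}=\tfrac13x_j^{r_0},\qquad x_{j,k}=\tfrac13\big(x_j^{r_k}-x_j^{r_{k-1}}\big)\quad(1\le k\le n).$$
Each $x_{j,k}$ is $r_k$-regular. With $G_k=\operatorname{avg}_j\sigma_jx_{j,k}$, we have $|G-3\sum_kG_k|\le2(\gamma+1/m)$.

The weights $\theta_k=1/(4\Lambda)+2^{-k-2}$ satisfy $\sum_k\theta_k\le1$ and $\sum_kr_k^2/\theta_k\le8$. For $0\le\lambda\le1/(2544\gamma\Lambda^2)$, Hölder's inequality and Lemma B.1 give
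$$\begin{aligned}\ln\mathbb E\,e^{2\lambda G}&\le4\lambda(\gamma+1/m)+\sum_k\theta_k\ln\mathbb E\,e^{6\lambda G_k/\theta_k}\\
&\le\lambda(48\epsilon+28\gamma\Lambda+4/m)+1152\lambda^2/m.\end{aligned}$$
The same bound holds for $-G$. By (B.1), it holds for $\ln\mathbb E\,e^{\pm\lambda g_S(w)}$, where $w$ is drawn from $\mathscr P(S)$.

For $u\ge1$, apply Chernoff's inequality with $\lambda=\min\{\sqrt{mu},\,1/(2544\gamma\Lambda^2)\}$. For a universal constant $C'$,
$$\mathbb P\big(|g_S(w)|>\varphi(u)\big)\le e^{-u},\qquad\varphi(u)=C'\big(\epsilon+\sqrt{u/m}+\gamma\Lambda^2u\big).\tag{B.3}$$

It remains to pass to all posteriors. Let $U_S(w)=\inf\{u\ge1:|g_S(w)|\le\varphi(u)\}$. Integrating (B.3) gives $\mathbb E\,e^{U_S(w)/2}\le e^{1/2}+e^{-1/2}\le e$. By Markov's inequality, $\mathscr P(S)[e^{U_S/2}]\le e/\delta$ with probability at least $1-\delta$. On that event, the Donsker–Varadhan inequality gives $Q[U_S]\le2K(Q)$ for every $Q$. Since $\varphi$ is concave and increasing,
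$$Q[|g_S|]\le\varphi(Q[U_S])\le2\varphi(K(Q)).\qquad∎$$

## C Proofs for Section 6

### C.1 Proof of Proposition 6.1

Neither (B.1) nor Section B.2 uses the inner product. In (B.2), take $r=1$ and the constant $b=2\epsilon+\lambda(\gamma+2/m)$. If $b>1$, the conclusion of (B.2) holds trivially. Hence, for all $\lambda\ge0$,
$$\psi(\lambda)\le\lambda(2\epsilon+\gamma/2)+\lambda^2(\gamma/2+1/m).$$
We may assume $\gamma\le1$. Then (B.3) holds with $\varphi(u)=C'(\epsilon+\sqrt{(\gamma+1/m)u})$, and we conclude as in Section B.4.

For $1\le q\le2$, the metric $\|w-w'\|_q^{q/2}$ embeds isometrically in Hilbert space (Schoenberg, 1938). The embedded algorithm is $(\epsilon,\gamma^{q/2})$-stable. The loss remains 1-Lipschitz because $\min(1,d)\le d^{q/2}$. Extend it to the Hilbert space by McShane's formula, clip it to $[0,1]$, and apply Theorem 4.1. ∎

### C.2 Proof of Theorem 6.2

**The basic algorithm.** For $|a|\le1/2$, let $\pi_a$ have density $(1+av)/2$ on $[-1,1]$. Its mean is $a/3$. Its density is at least $1/4$, and the derivative of its distribution function in $a$ is at most $1/4$ in absolute value. The quantile coupling of $\pi_a$ and $\pi_{a'}$ therefore moves points by at most $|a-a'|$.

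Let $\mathcal D$ be uniform on pairs $(j,s)\in\{1,\dots,m\}\times\{\pm1\}$. For $w\in[-1,1]^m$, set $\ell(w,(j,s))=(1-sw_j)/2$, and extend to $\mathbb R^m$ by clipping coordinates. Every $w$ has risk $1/2$.

Given the sample, let $n_j$ be the sum of the signs observed at index $j$, and let $c_j=\operatorname{sign}(n_j)\in\{-1,0,1\}$. Fix $\alpha\in(0,1/2]$. The algorithm draws $u$ uniformly from $[-1,1]$, and then draws $w_j\sim\pi_{\alpha uc_j}$ independently.

We have $g_S(w)=\frac1{2m}\sum_jn_jw_j$. Index $j$ occurs exactly once with probability $(1-1/m)^{m-1}\ge1/e$, so $\mathbb E|n_j|\ge1/e$. Therefore
$$\mathbb E[g_S(w)\mid u]=\frac{\alpha u}6\,\mathbb E|n_1|,\qquad\big(\mathbb E\,g_S(w)^2\big)^{1/2}\ge\frac\alpha{6e\sqrt3}\ge\frac\alpha{29}.\tag{C.1}$$

**Its stability.** Suppose only $c_k$ changes. The marginal law of $w_k$ is uniform before and after the change, so keep $w_k$ fixed. Given $w_k$, the law of $u$ is $\pi_{\alpha c_kw_k}$, so the two values of $u$ can be coupled within $2\alpha$. Given these values, each remaining coordinate can be coupled within $2\alpha^2$.

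Replacing one example changes at most two of the $c_j$. Gluing the two couplings shows that the algorithm is $(0,4\alpha^2)$-stable in $\ell_\infty$.

**The case $q>2$.** In $\ell_q$, the displacement is at most $4\alpha^2m^{1/q}$. Set this equal to $\gamma$ and use (C.1).

**The case $q\le2$.** Take $5\alpha^2=\gamma^q$. Round the output to a finite grid $\mathcal V\subset[-1,1]^m$ of mesh at most $\alpha^2/100$. The rounded output $v$ is $(0,\gamma^q)$-stable in $\ell_\infty$. By (C.1), its root-mean-square error is at least $\alpha/32$.

Join two grid points if their $\ell_\infty$ distance is at most $\gamma^q$. This gives a connected graph with edge set $E$. For $\xi\in\{0,1\}^E$, let $\partial\xi$ be the vector of vertex degrees of $\xi$ modulo 2. Fix a root $v_0$. Given $v$, the new algorithm draws $\xi$ uniformly subject to $\partial\xi=\mathbf 1_v+\mathbf 1_{v_0}$ modulo 2, and outputs $\gamma\xi\in\mathbb R^E$. This output determines $v$, and we assign it the same losses as $v$.

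If $v$ and $v'$ are adjacent, toggling the edge between them is a bijection between the two sets of allowed $\xi$. It moves the output by $\gamma$. Hence the new algorithm is $(0,\gamma)$-stable in $\ell_q$.

For any two outputs, the symmetric difference of $\xi$ and $\xi'$ contains a path from $v$ to $v'$. That path has at least $\|v-v'\|_\infty/\gamma^q$ edges. Thus
$$\|\gamma\xi-\gamma\xi'\|_q\ge\|v-v'\|_\infty^{1/q}\ge\tfrac12\|v-v'\|_\infty\ge|\ell(v,z)-\ell(v',z)|.$$
The loss is therefore 1-Lipschitz on the outputs, and it extends to a 1-Lipschitz loss on $\mathbb R^E$ with values in $[0,1]$. The error is at least $\alpha/32\ge\gamma^{q/2}/100$. ∎

### C.3 The dependence on $K$ in Theorem 4.1

Let $k\ge1$ satisfy $\gamma k\le4$ and $N=\lfloor2^m/(4m^k)\rfloor\ge2$. Let examples be uniform in $\{0,1\}^N$, and let $E_a$ count the examples with a one in coordinate $a$. Define $w\in\mathbb R^N$ by
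$$w_a=\tfrac\gamma4\big(\min_{b\ne a}E_b-E_a\big)_+.$$
At most one coordinate is nonzero, and replacing an example changes each coordinate by at most $\gamma/2$. So $w$ is $(0,\gamma)$-stable in $\ell_2$. Use the 1-Lipschitz loss obtained by clipping
$$\tfrac12+\tfrac12\big(\max_{a:z_a=1}w_a-\max_{a:z_a=0}w_a\big)$$
to $[0,1]$, where an empty maximum is zero. Every output has risk $1/2$.

Since $\mathbb P(E_b<k)\le m^k2^{-m}$, the probability that one count is zero and all the others are at least $k$ is at least
$$N2^{-m}(1-Nm^k2^{-m})\ge m^{-k}/11.$$
On this event, $g_S(w)\ge\gamma k/8$. Take the prior and the posterior to be the point mass at $w$, and take $\delta=m^{-k}/12$. Then $K=O(k\Lambda)$, so any valid bound must be $\Omega(\gamma K/\Lambda)$. ∎
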